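# Hölder-smooth objectives suffice to test Lagrange regularity of polynomial constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gould and Tolle proved that Guignard's qualification is necessary and sufficient for the Kuhn–Tucker conditions to hold for every differentiable objective. Let the constraint set be a finite union of subsets of $R^n$ defined by polynomial equations and weak inequalities of degree at most $d$, where $n,d\ge2$. We show that the qualification is then forced by a single explicit family of strictly concave objectives. Their gradients are Hölder continuous with an explicit exponent $1/\kappa$, where $\kappa\le(d-1)(2d-1)^{n-2}$. For each fixed $n$, the order $d^{1-n}$ of this exponent is best possible. If the number of constraints is unrestricted, the exponent is exactly optimal for $n=2$ and $n=3$, where it equals $1/(d-1)$ and $1/(d(d-1))$. For $C^\infty$ constraints, no prescribed modulus of continuity of the gradient suffices.

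## 1. Introduction

We study the following program, in which $I$ and $E$ are finite sets.

*Problem 1.* Maximize $f(x)$ subject to
$$g_i(x)\le0\quad(i\in I),\qquad r_i(x)=0\quad(i\in E),\qquad x\in D\subseteq R^n .$$

A constraint qualification guarantees Lagrange multipliers for all objectives at once. To show that a qualification is necessary, one must construct, whenever it fails, an objective with a constrained maximum and no multipliers. The smaller the class from which this objective is drawn, the stronger the theorem. This paper asks how smooth the objective can be made.

In 1961, Arrow, Hurwicz and Uzawa [1] found the weakest qualification for convex constraint sets. In 1971, Gould and Tolle [8] treated Problem 1 in full. They showed that the qualification now named after Guignard [10] is necessary and sufficient. Their objective is differentiable at the optimum, and they remarked that it can be made differentiable everywhere. Rockafellar and Wets [18, Theorem 6.11] give a $C^1$ objective with a unique global maximum, and a concave $C^1$ objective is also available [14, Theorem 1.30]. For Banach space versions, see [9] and [4].

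These constructions give no rate of continuity for the gradient. Objectives with Lipschitz gradients detect only proximal normals, which may form a smaller cone; see Olikier and Waldspurger [17, Theorem 2.5 and Example 2.3].

We show that for polynomial constraints the objective can be taken of class $C^{1,\alpha}$, with an explicit $\alpha$ that depends only on the dimension and the degree, and that improves when there are few nonlinear constraints. We determine the order of the best $\alpha$ in the degree for every fixed dimension, and its exact value in dimensions two and three when the number of constraints is unrestricted. We also show that no such improvement holds for general $C^\infty$ constraints.

The closest quantitative results are effective Łojasiewicz inequalities. Kollár [13] obtains the exponent $\binom{n-1}{\lfloor (n-1)/2\rfloor}d^n$ at an isolated zero, a hypothesis that is not available here. Basu and Mohammad-Nezhad [2] obtain $(8d)^{2(n+7)}$ without it. The quantity we need has order $d^{n-1}$.

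From [13] we borrow the use of the maximum norm (credited there to Gwoździewicz), the reduction to a curve of critical points, and the pattern of the chain examples. The count of critical points appears in [13] and [16], and deformation to generic equations is used in [11]. The step that yields the exact constants in low dimensions is a comparison of the critical curve with the cone over it, in Lemma 4.5.

## 2. Notation and terminology

Throughout, $n\ge2$, $S$ is the constraint set of Problem 1, and $x_0\in S$. The functions $f,g_i,r_i$ are continuous near $x_0$ and differentiable at $x_0$. Put $I_0=\{i\in I:g_i(x_0)=0\}$ and
$$K=\Big\{\sum_{i\in E}\psi_i\nabla r_i(x_0)+\sum_{i\in I_0}u_i\nabla g_i(x_0):\ \psi_i\in R,\ u_i\ge0\Big\}.$$
The Kuhn–Tucker conditions say that $\nabla f(x_0)\in K$. In [8] this cone is written $(C_0\cap L_0^\perp)'$.

The cone of tangents $T(S,x_0)$ consists of the limits of sequences $\lambda_j(x^j-x_0)$ with $\lambda_j\ge0$, $x^j\in S$ and $x^j\to x_0$. Its polar is
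$$T'(S,x_0)=\{y:\langle y,v\rangle\le0\text{ for all }v\in T(S,x_0)\}.$$

DEFINITION 1. Let $\mathcal F$ be a class of objectives. The triple $(g,r,D)$ is *$\mathcal F$-regular* at $x_0$ if $\nabla f(x_0)\in K$ for every $f\in\mathcal F$ with a constrained local maximum at $x_0$. It is *Lagrange regular* if this holds for the class of all objectives.

We use three facts from [8].

- $K\subseteq T'(S,x_0)$.
- If $f$ has a constrained local maximum at $x_0$, then $\nabla f(x_0)\in T'(S,x_0)$.
- The triple is Lagrange regular at $x_0$ if and only if $K=T'(S,x_0)$.

For $0<\alpha\le1$, let $C^{1,\alpha}$ be the class of objectives whose gradient exists and is $\alpha$-Hölder continuous near $x_0$. Define the strictly concave functions
$$f_{y,\alpha}(x)=\langle y,x-x_0\rangle-\|x-x_0\|^{1+\alpha},\qquad y\in R^n. \tag{2.1}$$

DEFINITION 2. The cone $N_\alpha(S,x_0)$ consists of those $y$ for which there is a constant $c$ such that
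$$\langle y,x-x_0\rangle\le c\|x-x_0\|^{1+\alpha}\quad\text{for all }x\in S\text{ near }x_0 .$$

These are the normals corresponding to the Hölder subgradients of Borwein and Preiss [5].

DEFINITION 3. Let $d\ge2$ and $m\ge1$. The set $S$ is *of type $(d,m)$* at $x_0$ if near $x_0$ it coincides with a finite union of sets of the following kind. Each is defined by finitely many conditions $p\le0$ or $p=0$, where $p$ is a real polynomial of degree at most $d$, and at most $m$ of its conditions are not affine.

For example, $S$ has type $(d,m)$ if $D$ is a polyhedron and the constraints are polynomials of degree at most $d$, of which at most $m$ are nonlinear and active. Finally, put
$$\kappa(n,d,m)=\max_{0\le j\le\min(m-1,\,n-2)}\binom{n-2}{j}d^{\,j}(d-1)^{n-1-j}. \tag{2.2}$$
This number is nondecreasing in $n$, and $1\le\kappa\le(d-1)(2d-1)^{n-2}$ for every $m$.

## 3. Statement of the theorems

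THEOREM 1. *Let $S$ be of type $(d,m)$ at $x_0$, and let $\alpha=1/\kappa(n,d,m)$. Then*
$$T'(S,x_0)=N_\alpha(S,x_0),$$
*and the following statements are equivalent:*

(a) $K=T'(S,x_0)$;

(b) *$(g,r,D)$ is Lagrange regular at $x_0$;*

(c) *$(g,r,D)$ is $C^{1,\alpha}$-regular at $x_0$;*

(d) *the Kuhn–Tucker conditions hold at $x_0$ for every $f_{y,\alpha}$ whose unique global maximizer on $S$ is $x_0$.*

The equivalence of (a) and (b) is the theorem of Gould and Tolle. The improvement is that the weaker hypotheses (c) and (d) already imply (a).

To measure the sharpness of the exponent, put
$$\sigma(n,d)=(d-1)d^{\,n-2}.$$

THEOREM 2. *In each of the following cases there is a triple in $R^n$ that is not Lagrange regular at $0$, but is $C^{1,\beta}$-regular at $0$ for every $\beta$ with $1/\sigma<\beta\le1$.*

(i) *$d\ge2$, $\sigma=\sigma(n,d)$, and $S$ is of type $(d,n-1)$.*

(ii) *$d\ge4$ is even, $\sigma=\sigma(n,d)$, $D=R^n$, and the constraints are at most $n$ polynomial inequalities of degree at most $d$.*

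(iii) *$k\ge2$, $\sigma=\sigma(n,k)$, $D=R^n$, and the only constraint is one polynomial inequality of degree $2k+1$.*

Let $\alpha^*(n,d,m)$ be the supremum of those $\alpha\in(0,1]$ for which $C^{1,\alpha}$-regularity implies Lagrange regularity whenever $S\subseteq R^n$ has type $(d,m)$.

COROLLARY. *For fixed $n\ge2$ and $m\ge1$, the number $d^{\,n-1}\alpha^*(n,d,m)$ lies between two positive constants independent of $d$. If $m\ge n-1$, then*
$$\alpha^*(2,d,m)=\frac1{d-1},\qquad \alpha^*(3,d,m)=\frac1{d(d-1)},\qquad \alpha^*(4,2,m)=\frac14 .$$

The first assertion follows from Theorem 1 and from Theorem 2(iii) with $k=\lfloor(d-1)/2\rfloor$ for $d\ge5$. The second follows from Theorems 1 and 2(i), because $\kappa=\sigma$ in the three cases listed.

The last theorem shows that a restriction on the constraints, beyond smoothness, is unavoidable.

THEOREM 3. *Let $\omega:[0,\infty)\to[0,\infty)$ be continuous and strictly increasing, with $\omega(0)=0$. There is a single $C^\infty$ equality constraint on $D=R^2$ that is not Lagrange regular at $0$, but is regular at $0$ for the class of $C^1$ objectives satisfying $\|\nabla f(x)-\nabla f(0)\|=O(\omega(\|x\|))$.*

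## 4. Proof of Theorem 1

We take $x_0=0$. The proof rests on five lemmas. The first is elementary and holds for arbitrary constraints; for $\alpha=1$ it is essentially [17, Theorem 2.5].

LEMMA 4.1. *Let $0<\alpha\le1$. Then $N_\alpha(S,0)\subseteq T'(S,0)$, and each of* (c) *and* (d), *read with this $\alpha$, is equivalent to $N_\alpha(S,0)\subseteq K$.*

*Proof.* If $f\in C^{1,\alpha}$, then near $0$
$$f(x)-f(0)\ge\langle\nabla f(0),x\rangle-c\|x\|^{1+\alpha}.$$
At a constrained local maximum this gives $\nabla f(0)\in N_\alpha(S,0)$. Hence $N_\alpha(S,0)\subseteq K$ implies (c).

To see that (c) implies (d), we check that $F(x)=\|x\|^{\alpha-1}x$, with $F(0)=0$, is $\alpha$-Hölder. Let $\|x'\|\le\|x\|$ and $\rho=\|x-x'\|>0$. If $\rho\ge\|x\|/2$, then $\|F(x)-F(x')\|\le2(2\rho)^\alpha$. Otherwise every point $z$ of the segment $[x,x']$ has $\|z\|\ge\rho$, and the derivative of $F$ at $z$ has norm at most $\|z\|^{\alpha-1}\le\rho^{\alpha-1}$. So $\|F(x)-F(x')\|\le\rho^\alpha$.

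Finally, let $y\in N_\alpha(S,0)$. After enlarging $c>0$, the inequality of Definition 2 holds on all of $S$, since $\langle y,x\rangle\le\|y\|\rho^{-\alpha}\|x\|^{1+\alpha}$ for $\|x\|\ge\rho$. With $z=y/(c+1)$ we obtain
$$f_{z,\alpha}(x)\le-\|x\|^{1+\alpha}/(c+1)\qquad(x\in S).$$
Thus $0$ is the unique global maximizer of $f_{z,\alpha}$ on $S$, and $\nabla f_{z,\alpha}(0)=z$. It follows that $y\in T'(S,0)$, and that (d) gives $y\in K$. ∎

It remains to prove that $T'(S,0)\subseteq N_{1/\kappa}(S,0)$. We use the following facts from semialgebraic geometry [3].

- Sets defined by first-order formulas in semialgebraic data are semialgebraic.
- A semialgebraic subset of $R$ is a finite union of points and intervals.
- A semialgebraic function on $(0,\varepsilon)$ is constant or strictly monotone near $0$.
- If $0$ lies in the closure of a semialgebraic set $A$, there is a real analytic arc $\gamma$, defined near $0$, with $\gamma(0)=0$ and $\gamma(\tau)\in A$ for small $\tau>0$.

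By a *curve* we mean a complex algebraic set of pure dimension one. For a tuple $P=(P_1,\dots,P_k)$ of polynomials of degree at most $d$, let $\Pi(P)$ be the set of $x\in\mathbb C^n$ for which some $\lambda\in\mathbb P^{k-1}$ satisfies
$$P_i(x)=0\quad(1\le i\le k),\qquad \sum_{i=1}^k\lambda_i\frac{\partial P_i}{\partial x_j}(x)=0\quad(2\le j\le n-1). \tag{4.1}$$
Put $\delta_k=\binom{n-2}{k-1}d^k(d-1)^{n-1-k}$ for $1\le k\le n-1$, and $\delta_k=0$ for $k\ge n$. By (2.2),
$$\delta:=\max_{1\le k\le m}\delta_k\quad\text{satisfies}\quad \kappa(n,d,m)=(1-1/d)\,\delta. \tag{4.2}$$

LEMMA 4.2. *For all $P$ outside a proper algebraic subset of the coefficient space, $\Pi(P)$ is the union of a finite set and a possibly empty curve of degree at most $\delta_k$.*

*Proof.* Fix $(x,\lambda)$. The values and first derivatives of the $P_i$ at $x$ can be prescribed freely, and $\lambda\ne0$. So (4.1) imposes $k+n-2$ independent linear conditions on $P$. The pairs $(x,\lambda)$ form a variety of dimension $n+k-1$. Hence the set of solutions $(x,\lambda,P)$ has dimension one more than the coefficient space.

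For $P$ outside a proper algebraic subset, the set $Y$ of solutions $(x,\lambda)$ therefore has dimension at most one. Its projection $\Pi(P)$ is algebraic, because $\mathbb P^{k-1}$ is projective, and has dimension at most one. The fibers of $Y\to\Pi(P)$ are projective linear spaces, and all but finitely many are single points.

Adjoin to (4.1) the equation of a general hyperplane in $\mathbb C^n$. The resulting system has finitely many solutions, and their number is the degree of the one-dimensional part of $\Pi(P)$. After homogenization, they are isolated solutions in $\mathbb P^n\times\mathbb P^{k-1}$ of $k$ equations of bidegree $(d,0)$, $n-2$ of bidegree $(d-1,1)$, and one of bidegree $(1,0)$. The multihomogeneous Bézout theorem [15] bounds the number of isolated solutions by the coefficient of $\xi^n\eta^{k-1}$ in
$$(d\xi)^k\big((d-1)\xi+\eta\big)^{n-2}\xi .$$
This coefficient is $\delta_k$. ∎

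The next lemma is a form of the classical compactness of Chow varieties. We include its short proof.

LEMMA 4.3. *Let $C^\nu\subseteq\mathbb C^n$, $\nu=1,2,\dots$, be possibly empty curves of degree at most $\delta$. After passing to a subsequence, there is an algebraic set $W\subseteq\mathbb C^n$ with these properties:*

(i) *$\dim W\le1$, and every irreducible curve in $W$ has degree at most $\delta$;*

(ii) *if $x^\nu\in C^\nu$ for infinitely many $\nu$ and these points converge to $x$, then $x\in W$.*

*Proof.* If infinitely many $C^\nu$ are empty, pass to these and take $W=\emptyset$. Otherwise we may assume that all have the same degree $\delta'\le\delta$.

The Chow form of a curve $C$ is a nonzero polynomial $R_C(H_1,H_2)$ in the coefficients of two affine functions. It is homogeneous of degree $\deg C$ in each, and it vanishes exactly when the two hyperplanes have a common point on the projective closure of $C$. It is irreducible if $C$ is irreducible [7, Chapters 3 and 4].

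Normalize the forms $R_{C^\nu}$ and pass to a subsequence converging to some $R_\infty\ne0$. Let $W$ be the set of $x$ such that $R_\infty(H_1,H_2)=0$ whenever $H_1(x)=H_2(x)=0$. Writing $H_i(z)=\sum_jh_{ij}(z_j-x_j)$ shows that $W$ is algebraic. Replacing $x$ by $x^\nu$ in this expression and passing to the limit proves (ii).

If $\dim W\ge2$, a general pair of hyperplanes has a common point on $W$. Then $R_\infty=0$, which is false. If $\Gamma\subseteq W$ is an irreducible curve, then $R_\infty$ vanishes on a dense subset of the hypersurface $R_\Gamma=0$. Thus $R_\Gamma$ divides $R_\infty$, and $\deg\Gamma\le\delta'$. ∎

The remaining two lemmas concern the following situation.

**(H)** The functions $a$ and $b$ are linear forms on a real vector space of dimension $n$. The cone $Q$ is defined by finitely many inequalities $\ell_j\le0$, with nonzero linear forms $\ell_j$, and $a>0$ on $Q\setminus\{0\}$. The set $Z\subseteq Q$ is cut out of $Q$ by at most $m$ conditions $p\le0$ or $p=0$ of degree at most $d$. For all small $t>0$, the compact set $Z_t=Z\cap\{a=t\}$ is nonempty, and
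$$\mu(t)=\max_{Z_t}b>0,\qquad \lim_{t\downarrow0}\mu(t)/t=0 .$$

Under (H), the forms $a$ and $b$ are linearly independent, since otherwise $\mu(t)/t$ would be constant. In particular, (H) forces $n\ge2$. Choose coordinates with $x_1=a$ and $x_n=b$. Then $\|x\|\le c\,x_1$ on $Q$ for some $c$.

Let $M_t\subseteq Z_t$ be the set of maximizers. Replace each equation by two inequalities, and write
$$Z=\{x\in Q:P_i(x)\le0\text{ for all }i\}.$$

LEMMA 4.4. *Assume* (H), *and suppose that $M_t\subseteq\operatorname{int}Q$ for all small $t>0$. Then there is a real analytic arc $\gamma$ with $\gamma(0)=0$ such that $\gamma_1(\tau)>0$ and $\gamma(\tau)\in M_{\gamma_1(\tau)}$ for small $\tau>0$. Moreover, $\gamma$ can be chosen so that its Zariski closure in $\mathbb C^n$ is an irreducible curve $\Gamma$ of degree at most $\delta$.*

*Proof.* Choose $\varepsilon$ so that the hypotheses hold for $0<t<\varepsilon$, and let $B=Q\cap\{x_1\le\varepsilon\}$. For each $\nu$, choose real polynomials $P_i^\nu$ of degree at most $d$ with
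$$|P_i^\nu-(P_i-2/\nu)|<1/\nu\quad\text{on }B,$$
such that every nonempty subfamily $P^\nu_J$ satisfies the conclusion of Lemma 4.2. This is possible because $B$ is compact and a proper complex algebraic subset has nowhere dense real part.

Let $Z^\nu=\{x\in B:P_i^\nu(x)\le0\text{ for all }i\}$. Then $Z\cap B\subseteq Z^\nu$, and $P_i<3/\nu$ on $Z^\nu$. Also, $P_i^\nu(x)=0$ at a point $x\in B$ implies $P_i(x)>0$. The two inequalities coming from one equation are therefore never active together. Consequently at most $m$ of the $P_i^\nu$ vanish at any point of $B$.

For each $J$ with $1\le|J|\le m$, write $\Pi(P_J^\nu)=C_J^\nu\cup F_J^\nu$, where $C_J^\nu$ is the curve and $F_J^\nu$ is the finite set. Apply Lemma 4.3 to these finitely many sequences of curves in turn. We obtain one subsequence, to which we restrict $\nu$, and sets $W_J$. Let $W$ be their union.

Fix $t\in(0,\varepsilon)$ that is not the first coordinate of a point of any $F_J^\nu$. This excludes only countably many $t$. Let $x^\nu$ maximize $x_n$ on $Z^\nu\cap\{x_1=t\}$. Every cluster point of $(x^\nu)$ lies in $Z_t$ and has last coordinate at least $\mu(t)$, so it lies in $M_t$. Hence $x^\nu\in\operatorname{int}Q$ for large $\nu$.

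For such $\nu$, the set $J$ of indices active at $x^\nu$ is nonempty, since otherwise $x_n$ could be increased. John's multiplier rule [12], in the variables $x_2,\dots,x_n$, gives $(\lambda_0,\lambda_J)\ne0$ with
$$\lambda_0\frac{\partial x_n}{\partial x_j}=\sum_{i\in J}\lambda_i\frac{\partial P_i^\nu}{\partial x_j}(x^\nu),\qquad 2\le j\le n .$$
The equation for $j=n$ shows that $\lambda_J\ne0$. The other equations show that $x^\nu\in\Pi(P_J^\nu)$, and so $x^\nu\in C_J^\nu$ by the choice of $t$. Some $J$ occurs for infinitely many $\nu$. By Lemma 4.3(ii), $M_t\cap W\ne\emptyset$.

Thus $0$ lies in the closure of the semialgebraic set $A=W\cap\bigcup_{0<t<\varepsilon}M_t$. Select an analytic arc $\gamma$ from $0$ into $A$. Its Zariski closure is irreducible because $\gamma$ is analytic. This closure lies in $W$ and is not a point. By Lemma 4.3(i), it is a curve of degree at most $\delta$. ∎

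LEMMA 4.5. *Under* (H), *$\mu(t)=O(t^{1+1/\kappa(n,d,m)})$ as $t\downarrow0$.*

*Proof.* We use induction on $n$. For each $j$, the set of $t>0$ for which $M_t$ meets the hyperplane $\ell_j=0$ is semialgebraic.

Suppose one of these sets contains an interval $(0,\varepsilon)$. Restrict all data to that hyperplane, and discard the forms $\ell_i$ that become zero. Hypothesis (H) is preserved, and $\mu(t)$ is unchanged for small $t$. This cannot happen if $n=2$, since (H) fails in dimension one. For $n>2$, the induction hypothesis and the monotonicity of $\kappa$ give the result.

In the remaining case, $M_t\subseteq\operatorname{int}Q$ for all small $t$. Let $\gamma$ and $\Gamma$ be given by Lemma 4.4. Let $\varphi(\zeta)$ be a primitive local parametrization of the branch of $\Gamma$ at $0$ that contains $\gamma$. Then $\gamma(\tau)=\varphi(\zeta(\tau))$ for an analytic function $\zeta$ with $\zeta(0)=0$.

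Let $q$ and $q'$ be the orders of $\varphi_1$ and $\varphi_n$. Since $\|x\|\le cx_1$ on $Q$, every component of $\varphi$ has order at least $q$. Since $\mu(\gamma_1(\tau))=\gamma_n(\tau)$, the function $\mu(t)$ has exact order $t^{q'/q}$. By (H), $q'>q$, and hence
$$\mu(t)=O(t^{1+1/q}).$$
It suffices to prove $q\le\kappa$.

Let $X$ be the Zariski closure of $\{sx:s\in\mathbb C,\ x\in\Gamma\}$. The ratio $x_n/x_1$ is not constant on $\Gamma$, so $X$ is an irreducible two-dimensional cone. Let $h$ be its degree.

A general hyperplane through $0$ does not contain $\Gamma$ and meets $X$ in $h$ distinct lines. Each of these contains a point of $\Gamma\setminus\{0\}$, because all but finitely many lines of $X$ through $0$ do. The hyperplane also meets $\Gamma$ at $0$ with multiplicity at least $q$. Bézout's theorem [6] gives
$$q+h\le\deg\Gamma. \tag{4.3}$$

We claim that some $P_i$ vanishes on $\Gamma$ but not on $X$. Suppose not. Then each $P_i$ either vanishes on $X$, or is not identically zero on $\Gamma$. In the second case $P_i\circ\gamma$ is a nonzero analytic function, so $P_i(\gamma(\tau))<0$ for small $\tau>0$.

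Fix such a $\tau$ and put $t=\gamma_1(\tau)$. Since $Q$ is a cone, $s\gamma(\tau)\in Z$ for all real $s$ sufficiently near $1$. Hence
$$\frac{\mu(st)}{st}\ge\frac{\mu(t)}t\qquad\text{for }s\text{ near }1 .$$
But $\mu(t)/t$ is semialgebraic, is positive, and tends to $0$. It is therefore strictly increasing near $0$, and taking $s<1$ gives a contradiction. This proves the claim.

For this $P_i$, the curve $\Gamma$ is a component of $X\cap\{P_i=0\}$. Bézout's theorem now gives
$$\deg\Gamma\le dh. \tag{4.4}$$
From (4.3), (4.4) and (4.2),
$$q\le(1-1/d)\deg\Gamma\le(1-1/d)\,\delta=\kappa. \qquad ∎$$

We can now finish the proof of Theorem 1. Let $y\in T'(S,0)$. It suffices to verify the inequality of Definition 2 on each of the finitely many sets in Definition 3.

These sets are closed, so those not containing $0$ may be ignored. In each of the others, discard the conditions that are inactive at $0$. This does not change the set near $0$, and the remaining affine conditions are linear.

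Next, cover $R^n$ by the $2n$ polyhedral cones
$$\{x:|x_j|\le a(x)\text{ for all }j\},\qquad a(x)=\pm x_i .$$
On each of them, $a(x)\le\|x\|\le\sqrt n\,a(x)$. Intersecting the sets with these cones, we reduce to finitely many sets $Z$ of the form described in (H), each contained in $S$ near $0$.

For one such $Z$, put $b(x)=\langle y,x\rangle$ and $\mu(t)=\max_{Z_t}b$, with $\mu(t)=-\infty$ if $Z_t$ is empty. The set $\{t>0:\mu(t)>0\}$ is semialgebraic. Hence either $\mu(t)\le0$ for all small $t$, and there is nothing to prove, or $\mu(t)>0$ for all small $t$.

In the second case, $\mu(t)/t\to0$. Otherwise there would be $t_j\downarrow0$ and $x^j\in Z_{t_j}$ such that $x^j/t_j$ converges to a vector $v\in T(S,0)$ with $\langle y,v\rangle>0$. Thus (H) holds, and Lemma 4.5 gives
$$\langle y,x\rangle\le c\,a(x)^{1+1/\kappa}\le c\|x\|^{1+1/\kappa}\quad\text{for }x\in Z\text{ near }0 .$$

We conclude that $T'(S,0)=N_\alpha(S,0)$. By Lemma 4.1, both (c) and (d) are equivalent to $T'(S,0)\subseteq K$. Since the reverse inclusion always holds, they are equivalent to (a), and hence to (b). ∎

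## 5. Proofs of Theorems 2 and 3

Let $e_1,\dots,e_n$ be the coordinate vectors. In each example for Theorem 2 we verify that
$$K=\{0\},\qquad e_n\in T'(S,0),\qquad N_\beta(S,0)=\{0\}\quad(\beta>1/\sigma). \tag{5.1}$$
The first two relations show that the triple is not Lagrange regular. The third gives $C^{1,\beta}$-regularity by Lemma 4.1.

*Proof of Theorem 2*(i). Put
$$p_1=x_2^{d-1}-x_1^d,\qquad p_i=x_{i+1}^d-x_ix_1^{d-1}\quad(2\le i\le n-1),$$
and let $G$ be their set of common real zeros. On $G$ we have, by induction on $i$,
$$|x_i|=|x_1|^{1+\alpha_i},\qquad \alpha_i=\frac1{(d-1)d^{\,i-2}}\quad(2\le i\le n).$$
The set $G$ contains the arc $x_1=t$, $x_i=t^{1+\alpha_i}$ for $t>0$, and $\alpha_n=1/\sigma$.

Take $D=G\cup\{x_n\le0\}$ and the single constraint $g\equiv-1$. Then $S=D$ has type $(d,n-1)$, and $K=\{0\}$. Since $x_n=o(\|x\|)$ on $G$, the cone $T(S,0)$ is the half-space $x_n\le0$. So $T'(S,0)$ is the ray generated by $e_n$. The arc shows that $e_n\notin N_\beta(S,0)$ for $\beta>1/\sigma$. This proves (5.1). ∎

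*Proof of Theorem 2*(iii). Form the $p_i$ with $k$ in place of $d$, and take
$$g=x_n\sum_{i=1}^{n-1}p_i^2 .$$
This polynomial has degree $2k+1$, and $\nabla g(0)=0$. The set $\{g\le0\}$ is again $G\cup\{x_n\le0\}$, so the preceding argument applies. ∎

*Proof of Theorem 2*(ii). For $n=2$, take the constraint $x_2^{d-1}\le x_1^d$. Here $S=\{x_2\le|x_1|^{d/(d-1)}\}$, and (5.1) is immediate.

For $n\ge3$, define
$$w=x_n^{d-1}-x_{n-1}x_1^{d-2},$$
$$h_1=x_2^d,\qquad h_i=x_{i+1}^d-x_ix_1^{d-1}\quad(2\le i\le n-2),\qquad h_{n-1}=x_1w .$$
Impose the $n$ constraints
$$h_1\le h_2\le\dots\le h_{n-1},\qquad w\le x_1^d,\qquad x_1x_n\ge0 .$$
All their gradients vanish at $0$, so $K=\{0\}$.

For $x_1\ne0$, put $u_i=x_i/x_1$. Since $d$ is even, the first $n-2$ constraints become
$$u_2^d\le u_3^d-u_2\le\dots\le u_{n-1}^d-u_{n-2}\le u_n^{d-1}-u_{n-1}. \tag{5.2}$$
For $n=3$, this reads $u_2^d\le u_3^{d-1}-u_2$.

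Let $x\in S$ with $x_n>0$. Then $x_1\ge0$, and $x_1=0$ is excluded by $w\le x_1^d$. So $x_1=t>0$, and every member of (5.2) lies in $[0,t]$. It follows successively that $u_2,\dots,u_n$ tend to $0$ with $t$. Hence $e_n\in T'(S,0)$.

Setting every member of (5.2) equal to $t$, with all $u_i>0$, gives a feasible arc on which $x_1=t$ and
$$u_i\sim t^{1/d^{\,i-1}}\quad(2\le i\le n-1),\qquad u_n\sim t^{1/\sigma}. \tag{5.3}$$
In particular $e_1\in T(S,0)$, and $u_i=o(u_n)$ for $2\le i\le n-1$.

If $u$ satisfies (5.2) and $u_n\ge0$, then the whole ray generated by $-(1,u_2,\dots,u_n)$ is feasible. Indeed, $w\le0$ and $x_1x_n\ge0$ on this ray. Taking $u=0$ gives $-e_1\in T(S,0)$.

Now let $y\in N_\beta(S,0)$ with $\beta>1/\sigma$. Since $\pm e_1\in T(S,0)$, we have $y_1=0$. Then (5.3) forces $y_n\le0$. The feasible rays give
$$\sum_{i=2}^ny_iu_i\ge0\quad\text{whenever (5.2) holds and }u_n\ge0. \tag{5.4}$$

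Suppose $y\ne0$, and let $j$ be the largest index with $y_j\ne0$. Choose $u_i=\pm L^{2^i}$, with $u_n>0$ and $y_ju_j<0$. These requirements are compatible because $y_n\le0$. For large $L$, the inequalities (5.2) hold; the last of them uses $2(d-1)>d$. The sum in (5.4) is then dominated by its negative $j$th term, a contradiction. Thus $y=0$. ∎

*Proof of Theorem 3.* Let $t_j=2^{-j}$ and
$$z_j^\pm=\big(t_j,\ \pm t_j\sqrt{\omega(2t_j)}\big).$$
Let $S$ consist of the $x_1$-axis and these points. It is closed, so it is the zero set of a nonnegative $C^\infty$ function $r$. Then $\nabla r(0)=0$ and $K=\{0\}$. The cone $T(S,0)$ is the $x_1$-axis, so $T'(S,0)\ne K$.

Let $f$ belong to the stated class and have a constrained local maximum at $0$. Put $y=\nabla f(0)$. Then $y_1=0$, and $\langle y,x\rangle\le c\|x\|\omega(\|x\|)$ on $S$ near $0$. For large $j$ we have $\|z_j^\pm\|\le2t_j$, and substituting these two points gives
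$$|y_2|\le2c\sqrt{\omega(2t_j)}\to0 .$$
Hence $y=0\in K$. ∎

## 6. Remarks

*Remark 1.* For quadratic constraints, $\kappa(n,2,m)$ grows only polynomially in $n$ when $m$ is fixed. In particular, $\kappa(n,2,1)=1$. With one quadratic constraint and any number of linear ones, Lagrange regularity is therefore decided by the concave quadratic objectives $f_{y,1}$, in every dimension. Theorem 2(i) shows that this fails for sets of type $(2,2)$ in $R^3$.

*Remark 2.* The identity $T'(S,x_0)=N_\alpha(S,x_0)$ does not involve $K$. Let $\widetilde K$ be any cone and let $S$ be of type $(d,m)$. The proof of Lemma 4.1 shows that the condition $\nabla f(x_0)\in\widetilde K$ is necessary for optimality for all differentiable objectives if and only if it is necessary for the family (2.1) with $\alpha=1/\kappa$. This applies, for example, to $\widetilde K=K+T'(D,x_0)$.

*Remark 3.* For $m\ge n-1$, the two bounds obtained here are
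$$(d-1)d^{\,n-2}\ \le\ \frac1{\alpha^*(n,d,m)}\ \le\ \kappa(n,d,m)\ \le\ \binom{n-2}{\lfloor(n-2)/2\rfloor}(d-1)d^{\,n-2}.$$
Apart from the case $n=4$, $d=2$, we have not determined the exact value for $n\ge4$. If one requires $D=R^n$ and polynomial constraint functions, Theorem 2(ii) shows that the exponents $1/(d-1)$ for $n=2$ and $1/(d(d-1))$ for $n=3$ remain optimal for even $d\ge4$. For odd $d$, Theorem 2(iii) gives only the optimal order in that subclass.
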